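# The on-line MIN PFS problem and sequential piecewise linear model estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

*MIN PFS asks for a partition of a linear system into as few feasible subsystems as possible, and it formalizes piecewise linear model estimation. We study the on-line version, in which each equation must be assigned irrevocably when it arrives. For $n$ variables, at most $p$ equations and optimum at most $k$, we determine the best competitive ratios up to factors polylogarithmic in $nk$. Running time is unrestricted, and our algorithms take time exponential in $n$. The deterministic ratio is $n^2$, provided that $k\ge C\log n$ and $p\ge n^6$. The randomized ratio, on streams fixed in advance, is $n\min\{n,\log p\}$, provided that $k\ge 2^{C\log^2 n}$ and $p\ge n^3$. Here $C$ is an absolute constant, and the provisos are needed only for the lower bounds. Randomization thus saves a factor of about $n$ on streams of polynomial length, and essentially nothing on very long ones. We also obtain nearly matching deterministic bounds for normalized data with a small noise tolerance, and we show that no constant ratio is possible even with two variables.*

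## 1 Introduction

To estimate a piecewise linear model, one must decide which observations belong together and fit a linear submodel to each group. Amaldi and Mattavelli [2] combined the two tasks in the MIN PFS problem. They proved that it is NP-hard to approximate within any factor below $3/2$, and they proposed a greedy heuristic. Their formulation later became the basis of bounded-error identification of piecewise affine systems [3]. Exact methods and further hardness results can be found in [5, 14, 19].

The applications in [2] aim at on-line processing, but the greedy heuristic makes repeated passes over the complete data. If each observation must be classified before the next one is seen, how many additional submodels are unavoidable?

It is not obvious that the answer is independent of the amount of data. A feasible partition is a colouring of the hypergraph of minimal infeasible subsystems, and on-line colouring of a 2-colourable hypergraph can require linearly many colours [17]. The on-line set cover algorithm of Alon et al. [1] has ratio $O(\log m\log N)$ for a known family of $m$ sets on $N$ elements, but here both families are infinite. Geometric results on on-line clustering and hitting sets [9, 10] concern unit-size clusters or finite candidate sets. Recursive identification schemes such as [16] are analysed under identifiability conditions. We know of no earlier competitive analysis of MIN PFS.

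The table summarizes our bounds on the competitive ratio, with constant factors omitted. The first four rows concern exact equations. The last concerns normalized data with tolerance $\varepsilon$, and $L=\log(2n/\varepsilon)$.

| Algorithms | Upper bound | Lower bound | The lower bound assumes |
|---|---|---|---|
| deterministic | $n^2\log^4(nk)$ | $n^2/\log n$ | $k\ge C\log n$, $p\ge n^6$ |
| randomized | $n\min\{n,\log p\}\log^4(nk)$ | $n\min\{n,\log p\}/\log^4 n$ | $k\ge2^{C\log^2n}$, $p\ge n^3$ |
| randomized | $n\log(nk)\log p$ | $n\log k$ | $k\ge32$, $p\ge(nk)^3$ |
| randomized, fixed $k\ge2$ | $n$ | $n$ | $p\ge n^3$ |
| deterministic, with noise | $n^2L\log^3(nkL)$ | $n^2L/\log^2(nL)$ | $n\ge5$, $k\ge C\log(nL)$, $\varepsilon\le n^{-C}$, $p$ unbounded |

Section 2 states the problem. Section 3 proves the lower bounds. The main difficulty there is that an algorithm need not commit to the parameters of a submodel. We overcome it with a gadget that limits the reuse of every subsystem, which we combine with Reed–Muller codes in the randomized case. Section 4 gives the algorithms, which maintain weights on affine subspaces. Section 5 treats noisy data and two applications, and Section 6 lists what remains open.

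## 2 From MIN PFS to on-line model estimation

> ON-LINE MIN PFS: Equations $\mathbf a^t\mathbf x=b_t$, with $\mathbf a^t\in\mathbf R^n\setminus\{0\}$, arrive for $t=1,2,\dots$. Place each one, immediately and permanently, in a new or existing subsystem. Every subsystem must remain feasible, and their number is to be minimized.

Let ALG be the number of subsystems used, and let OPT be the minimum for the complete system. We write $\rho_{\rm det}(n,k,p)$ for the best worst-case value of ALG/OPT that a deterministic algorithm can achieve on streams with at most $p$ equations and OPT $\le k$. We define $\rho_{\rm rand}(n,k,p)$ in the same way from $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$, where the stream is fixed before the algorithm makes its random choices. Throughout, $n,p\ge2$ and $\log$ has base 2.

Each equation is a hyperplane in parameter space. The solutions of a feasible subsystem form a *flat*, that is, a nonempty affine subspace.

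The most natural rule puts each equation in the first subsystem that can accept it. This amounts to extracting inclusionwise maximal feasible subsystems one after another, and it has no bounded ratio.

**Example 1.** For $j=1,2,\dots$, present $jx_1+x_2=0$ and then $-jx_1+x_2=1$. The rule puts these two equations together, and their unique common solution satisfies no later equation. It therefore uses $p/2$ subsystems, although the solutions $(0,0)$ and $(0,1)$ suffice.

We will use the following standard fact twice.

**Property.** *Let $X_1\supseteq X_2\supseteq\cdots$ be nonempty sets with $|X_1|\le w$. Under an independent, uniformly random ordering of the elements, the expected number of distinct values of $\min X_i$ is at most $1+\ln w$.*

To see this, refine the chain so that elements are deleted one at a time. A deletion from a set of size $j$ changes its minimum with probability $1/j$.

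## 3 Worst-case complexity of on-line MIN PFS

### 3.1 A game on sets

We first show that a stream can demand a whole flat. Combinations of equations are used in a similar way by Feige and Reichman [11].

Let $V\ne\mathbf R^n$ be a flat defined by independent affine equations $f_1=\dots=f_r=0$, where $r\le n$. For a positive integer $Q$, the *$Q$-block* of $V$ consists of the equations

$$\sum_{j=1}^r\theta^{j-1}f_j(\mathbf x)=0,\qquad \theta=1,\dots,nQ. \tag{1}$$

Every point of $V$ satisfies the block. If the algorithm has at most $Q$ subsystems after the block, one of them has received at least $n$ of its equations. By the Vandermonde determinant, all solutions of that subsystem lie in $V$. We say that the first such subsystem *serves* $V$.

Next consider the following *set game*. Nonempty subsets of a finite set $G$, each of size at most $w$, are requested one at a time in $s$ consecutive stages. A player assigns each request irrevocably to a group. The sets in a group must have a common element. The *cost* is the number of pairs (group, stage) such that the group receives a request in that stage. A group is thus paid for again in every stage in which it is used.

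**Lemma 1.** *Let $n\ge2w+s+1$. Every algorithm for* ON-LINE MIN PFS *yields a randomized player, who feeds it a stream determined by the requests and by $s$ random signs. The stream has $ns|G|$ equations per request, and:*

1. *if some set of $\kappa$ elements meets all requests, then* OPT $\le2\kappa$;
2. $\mathbb E[\text{cost}]\le4\,\mathbb E[\mathrm{ALG}]$, *even if the requests depend on the player's earlier moves.*

PROOF. Identify $G$ with $\{1,\dots,|G|\}$ and put $\varphi(g)=(g,g^2,\dots,g^{2w})$. Any $2w$ of these points are affinely independent. For sets of size at most $w$ we therefore have

$$\operatorname{aff}\varphi(B)\cap\operatorname{aff}\varphi(B')=\operatorname{aff}\varphi(B\cap B'). \tag{2}$$

Use variables $\mathbf u\in\mathbf R^{2w}$, $\mathbf z\in\mathbf R^s$ and $\lambda\in\mathbf R$. Draw independent uniform signs $\sigma_1,\dots,\sigma_s$ and set $Q=s|G|$. For a request $B$ in stage $\tau$, the player presents the $Q$-block of the flat

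$$\mathbf u\in\operatorname{aff}\varphi(B),\qquad z_\tau=1,\qquad z_i=\sigma_i\lambda\quad(i<\tau). \tag{3}$$

While the algorithm has at most $Q$ subsystems, the player assigns $B$ to the group associated with the subsystem that serves (3). Since that subsystem is feasible, (2) shows that the sets in its group have a common element.

If the algorithm exceeds $Q$ subsystems, the player reserves one new group for each element of $G$. From then on, each request goes to the group of one of its elements. This adds at most $Q<\mathrm{ALG}$ to the cost.

Suppose that $H$ meets all requests. Consider the $2|H|$ points

$$\mathbf u=\varphi(g),\qquad \mathbf z=\lambda(\sigma_1,\dots,\sigma_s),\qquad g\in H,\ \lambda=\pm1.$$

A point with $g\in B$ and $\lambda=\sigma_\tau$ satisfies (3). This proves the first claim.

For the second claim, observe from (3):

$$\text{a subsystem that serves in stage }\tau\text{ and in a later stage forces }\lambda=\sigma_\tau. \tag{4}$$

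Consider the pairs (subsystem, stage) in which service occurs. At most ALG of them are the first pair of their subsystem. Call any other pair $(S,\tau)$ *fatal* if $\sigma_\tau$ differs from the sign of the first stage in which $S$ served. By (4), a fatal pair is the last pair of $S$. There are therefore at most ALG fatal pairs.

The sign $\sigma_\tau$ is independent of everything that happens up to the end of stage $\tau$. Hence each non-first pair is fatal with conditional probability $1/2$, and the expected number of non-first pairs is at most $2\,\mathbb E[\mathrm{ALG}]$. Adding the first pairs and the cost of the reserved groups proves the claim. ∎

As a first consequence, take $|G|=1$ and one request in each of $s=n-3$ stages. The cost is $s$ and OPT $\le2$, so

$$\rho_{\rm rand}(n,2,n^3)\ge(n-3)/8. \tag{5}$$

### 3.2 Deterministic algorithms

**Theorem 1.** *Let $n\ge7$, let $N=\lfloor(n-1)/3\rfloor$, and let $\kappa\ge3$ be an integer. For every deterministic algorithm there is a stream of at most $n^6$ equations with*

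$$\mathrm{OPT}\le2\kappa,\qquad \mathrm{ALG}\ge N^{2-3/\kappa}/8.$$

*In particular, $\rho_{\rm det}(n,k,p)=\Omega(n^2/\log n)$ for $k\ge C\log n$ and $p\ge n^6$.*

PROOF. Take $|G|=w=s=N$ and $m=\lfloor N^{1-3/\kappa}\rfloor$. Play as follows against the player of Lemma 1.

While fewer than $m$ groups have been used in the current stage, pick one element from the current intersection of each of these groups. Request the complement of the set of picked elements. When $m$ groups have been used, begin the next stage.

Each request either brings another group into the stage or shrinks the intersection of a group already used in it. A stage therefore ends after at most $mN$ requests. There are at most $N^3$ requests in all, and hence at most $nN^5\le n^6$ equations.

Every request omits fewer than $m$ elements. The probability that $\kappa$ independent uniform elements of $G$ fail to meet all requests is thus less than $N^3(m/N)^\kappa\le1$. So OPT $\le2\kappa$ for every choice of the signs.

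The cost is always $Nm$. By Lemma 1, some choice of the signs gives ALG $\ge Nm/4\ge N^{2-3/\kappa}/8$. Since the algorithm is deterministic, this choice fixes the stream. For the last assertion, take $\kappa=\lceil3\log N\rceil$. ∎

### 3.3 Randomized algorithms

The preceding adversary inspects the groups, which a stream fixed in advance cannot do. Instead, we reveal one value of a hidden polynomial at a time, and we request all consequences of that value on small subsets of lines. Each round discloses very little, but it forces a new solution almost everywhere.

Restriction to lines is the usual tool for local list decoding of Reed–Muller codes [18]. Repeating an instance in stages, with random choices that devalue earlier purchases, also underlies Korman's conditional lower bound for on-line set cover [13]. Our bound needs no complexity assumption.

**Theorem 2.** *If $k\ge2^{C\log^2n}$ and $p\ge n^3$, then*

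$$\rho_{\rm rand}(n,k,p)=\Omega\!\left(\frac{n\min\{n,\log p\}}{\log^4n}\right).$$

PROOF. We may assume that $n$ is large. Let $\ell=\lfloor c_0\min\{n,\log p\}/\log^3n\rfloor$, where $c_0>0$ is a small constant. If $\ell=0$, the claim follows from (5). Otherwise set

$$h=\lceil2\log n\rceil,\qquad s=\lfloor n/2\rfloor-1,\qquad r=\lceil4h\ln q\rceil,\qquad w=rq,\qquad K=q^h,$$

where $q$ is a prime with $80h\ell<q\le160h\ell$. Then $w=O(\ell\log^3n)$, so $2w+s+1\le n$ when $c_0$ is small.

*The requests.* Let $G=\mathbf F_q^h\times\mathbf F_q$. Choose a uniformly random multilinear polynomial $f$ in $h$ variables over $\mathbf F_q$. Its values on $\{0,1\}^h$ are independent and uniform.

Each of the $s$ stages has $\ell$ rounds. Since $s\ell\le2^h$, we can give every round its own point $c\in\{0,1\}^h$. Put $v=f(c)$.

There are $(K-1)/(q-1)$ lines through $c$. Fix a direction $d$ for each. On such a line, the *trace* of a univariate polynomial $g$ is

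$$T(g)=\{(c+td,\,g(t)):t\in\mathbf F_q\setminus\{0\}\}.$$

Call $g$ *admissible* if $\deg g\le h$ and $g(0)=v$. There are $q^h$ admissible polynomials. For every line through $c$ and all nonzero $t_1,\dots,t_r$, request every set

$$B\subseteq\{c+t_1d,\dots,c+t_rd\}\times\mathbf F_q \tag{6}$$

that meets the traces of all admissible polynomials on this line.

The requests of a round depend only on $c$ and $v$. The restriction of $f$ to each line through $c$ is admissible, so the graph of $f$ meets every request. Lemma 1 gives OPT $\le2K=2^{O(\log^2n)}$. The number of equations is at most

$$s\ell\cdot Kq^r2^w\cdot nsKq=2^{O(w)},$$

which is at most $p$ when $c_0$ is small.

*What is needed after a round.* Suppose that $H\subseteq G$ meets all requests of a round. We claim that on every line through $c$, some admissible $g$ satisfies

$$|T(g)\cap H|\ge\tfrac34(q-1). \tag{7}$$

Fix $t_1,\dots,t_r$ and remove $H$ from the right-hand side of (6). The remaining set misses $H$, so it is not a request. Hence, for some admissible $g$, all the points $(c+t_id,g(t_i))$ lie in $H$.

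One polynomial $g$ must have this property for at least a fraction $q^{-h}$ of the tuples. If a fraction $\alpha$ of its trace lies in $H$, then $\alpha^r\ge q^{-h}$. Thus $\alpha\ge e^{-1/4}>3/4$, which proves (7).

*What can be prepared before a round.* Let $H'\subseteq G$ have size at most $\ell K$ and be chosen independently of $v$. We claim that, however $H$ depends on $v$,

$$\mathbb E|H\setminus H'|\ge(K-1)/8. \tag{8}$$

Remove $c$ from each line, so that the lines become disjoint. On average, at most $2\ell(q-1)$ elements of $H'$ lie above a line. For at least three quarters of the lines, this number is at most $8\ell(q-1)$.

On such a line, fewer than $J=40\ell$ polynomials of degree at most $h$ have at least half of their trace in $H'$. Indeed, two traces share at most $h$ elements, and $hJ\le(q-1)/2$. So $J$ such traces would together contain at least

$$J(q-1)/2-hJ^2/2\ \ge\ J(q-1)/4\ =\ 10\ell(q-1)$$

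elements of $H'$, a contradiction.

With probability at least $1-J/q\ge3/4$, none of these polynomials has constant term $v$. In that case (7) gives at least $(q-1)/4$ elements of $H\setminus H'$ above the line. Summing over the lines gives $\mathbb E|H\setminus H'|\ge\frac9{64}(K-1)$, which proves (8).

*The cost of a stage.* Order $G$ at random, independently of the play. The *representative* of a group is the least element in the current intersection of its sets.

Fix a stage, and let $U$ be the number of groups used in it. Let $H_i$ be the set of representatives, after round $i$, of the groups used so far in the stage, and let $H_0=\emptyset$. Then $H_i$ meets all requests of round $i$. Moreover, $H_{i-1}$ is independent of the value revealed in round $i$, and $|H_{i-1}|\le U$. By (8),

$$\mathbb E\sum_{i=1}^{\ell}|H_i\setminus H_{i-1}|\ \ge\ \frac{\ell(K-1)}8\,\Pr[U\le\ell K].$$

Every element counted on the left is a new representative of some group. Conditioning on the play and applying the Property of Section 2, we see that the left side is at most $(1+\ln w)\,\mathbb EU$.

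If $\Pr[U\le\ell K]\ge1/2$, it follows that $\mathbb EU=\Omega(\ell K/\log n)$. Otherwise $\mathbb EU\ge\ell K/2$. Summing over the stages and applying Lemma 1, we obtain

$$\mathbb E[\mathrm{ALG}]=\Omega(n\ell K/\log n).$$

Some fixed choice of $f$ and of the signs attains this bound. Since OPT $\le2K$, the theorem follows. ∎

Some dependence on $k$ is necessary in every dimension.

**Theorem 3.** *If $k\ge32$ and $p\ge(nk)^3$, then $\rho_{\rm rand}(n,k,p)=\Omega(n\log k)$.*

PROOF. Let $h=\lfloor\log_4(k/2)\rfloor\ge2$ and $D=4^h$. Draw $\xi_1,\dots,\xi_{n-1}$ independently and uniformly from $\{0,\dots,D-1\}$.

The stream has phases $(i,j)$, for $1\le i<n$ and $1\le j<h$, in lexicographic order. Phase $(i,j)$ presents the $D$ pairwise disjoint flats

$$x_1=\xi_1,\ \dots,\ x_{i-1}=\xi_{i-1},\qquad 4^{-j}x_i+x_n=u,$$

where $u$ runs in increasing order through $[0,D)\cap(4^{-j}\xi_i+\mathbf Z)$. There are $P=(n-1)(h-1)D$ flats, and each is presented by its $P$-block. The stream has length $nP^2\le(nk)^3$.

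Every flat contains a point $(\xi_1,\dots,\xi_{n-1},c)$ with $c$ an integer and $|c|<D$. So OPT $\le2D\le k$. Up to the end of phase $(i,j)$, the stream depends only on $\xi_1,\dots,\xi_{i-1}$ and on $\xi_i\bmod4^j$.

Suppose that a subsystem serves a flat of phase $(i,j)$ and has served an earlier flat. It then determines both $x_i$ and $x_n$. If the earlier flat has the same index $i$, this is because we have two independent equations in these variables. If it has index $i'<i$, then $x_{i'}=\xi_{i'}$ determines $x_n$, and hence $x_i$.

For this subsystem to serve again, one of the following must hold:

- $4^{-j'}(x_i-\xi_i)+x_n\in\mathbf Z$ for some $j'$ with $j<j'<h$;
- $x_i=\xi_i$.

Each condition allows at most one value of $\xi_i\bmod4^{j'}$, with $j'=h$ in the second case. Their total conditional probability is therefore at most $\sum_{j'>j}4^{j-j'}=1/3$.

Thus every service other than the first of a subsystem is its last with conditional probability at least $2/3$. The expected number of served flats is at most $(1+\frac32)\,\mathbb E[\mathrm{ALG}]$. Unserved flats occur only if ALG $>P$, so there are at most ALG of them. Hence $P\le\frac72\,\mathbb E[\mathrm{ALG}]$, and the ratio is at least $(n-1)(h-1)/7$. ∎

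## 4 A reweighting algorithm

We first maintain a fractional solution and then select submodels from it. This two-step scheme follows on-line set cover [1], and weight doubling combined with nets is classical for off-line geometric covering [8].

Since there is no finite list of candidate submodels, we create candidates by intersecting existing flats with incoming equations. A chain of such intersections has at most $n$ steps, which keeps the loss small. The idea is related to the experts indexed by mistake times in [4].

### 4.1 Weights on flats

For a finitely supported weight function $y$ on flats and a hyperplane $E$, write $y[E]=\sum_{F\subseteq E}y(F)$.

**Algorithm 1**

```
Initialization: y(R^n) = 1 and y = 0 elsewhere;  ν_1 = y;  j = 1
for each incoming equation, with hyperplane E, do
    while y[E] < 1 do
        j = j + 1;  ν_j = 0
        for each flat F with y(F) > 0 do
            if F ⊆ E then add y(F) to ν_j(F)
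            else if F ∩ E ≠ ∅ then add y(F)/(2j) to ν_j(F ∩ E)
        y = y + ν_j
    end
    Select further flats as in Section 4.2
    Assign the equation to the subsystem of a selected flat F ⊆ E,
        or to a new subsystem of its own if there is none
end
```

The subsystem of a selected flat is feasible, because all its hyperplanes contain that flat.

**Lemma 2.** *Each increment $\nu_j$ has total weight at most 2. If* OPT $=k$, *the number of increments is $O(kn\log(nk))$, whatever the length of the stream.*

PROOF. By induction, $y$ has total weight at most $2(j-1)$ before $\nu_j$ is formed. The flats inside $E$ contribute $y[E]<1$ to $\nu_j$, and the others contribute less than 1.

Let $\mathbf x^1,\dots,\mathbf x^k$ solve the subsystems of an optimal partition, and consider the first $M$ increments. For the analysis, keep a flat $F_i\ni\mathbf x^i$ for each $i$, initially $\mathbf R^n$. Put $\omega_i=\min\{y(F_i),2\}$, so that initially $\omega_i=1$.

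Charge each pass of the while loop to an index $i$ with $\mathbf x^i\in E$.

- If $F_i\subseteq E$, then $y(F_i)\le y[E]<1$, and $\omega_i$ at least doubles.
- Otherwise replace $F_i$ by $F_i\cap E$. This divides $\omega_i$ by at most $2M$. It also lowers the dimension of $F_i$, so it happens at most $n$ times.

Passes charged to other indices do not decrease $\omega_i$. Since $\omega_i\le2$, at most $1+n\log(2M)$ passes of the first kind are charged to $i$. Therefore

$$M-1\le k\bigl(n+1+n\log(2M)\bigr).$$

This gives the stated bound, and it also shows that the loop terminates. ∎

### 4.2 Selection of the submodels

We use the net theorem [12, 7] in the following form. Consider a family of ranges of VC-dimension at most $d$, a finitely supported weight function of total weight at most $m$, and a threshold $0<\theta\le m/2$. Then some $O(d\,(m/\theta)\log(m/\theta))$ elements of the support meet every range of weight at least $\theta$.

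Computing a new net after every increment would be too expensive. The deterministic rule below uses the logarithmic method of Bentley and Saxe [6] instead.

**Lemma 3.** *Let finitely supported increments $\nu_1,\dots,\nu_M$, each of total weight at most 2, arrive interleaved with $p$ ranges from a known family of VC-dimension at most $d$. Suppose that each range has accumulated weight at least 1 when it is presented.*

1. *One can deterministically select $O(dM\log^3(2M))$ elements on-line so that each range contains a selected element when it is presented.*
2. *For a sequence fixed in advance, one can randomly select $O(M\log p)$ elements on-line so that the expected number of ranges without a selected element is less than 1.*

*Neither rule needs to know $M$ or $p$.*

PROOF. For the first rule, let $e(i)$ be the largest power of 2 dividing $i$, and let $I(i)=\{i-e(i)+1,\dots,i\}$. When $\nu_i$ arrives, select a net for $\sum_{j\in I(i)}\nu_j$ with threshold $1/(2+\log i)$.

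By the binary expansion of $j$, the set $\{1,\dots,j\}$ is a disjoint union of at most $1+\log j$ intervals $I(i)$, all with $j/2<i\le j$. A range of accumulated weight at least 1 therefore has weight at least

$$\frac1{1+\log j}\ \ge\ \frac1{2+\log i}$$

in one of them, and it meets the corresponding net.

The $i$th net has size $O(d\,e(i)\log^2(2M))$. Since $\sum_{i\le M}e(i)\le M(1+\log M)$, the first claim follows.

For the second rule, a *draw* from $\nu_j$ selects each element $F$ with probability $\nu_j(F)/2$, and selects nothing with the remaining probability. When the $t$th range is presented, bring the number of independent draws from every available increment up to $\lceil4\ln(t+1)\rceil$. The range is then missed with probability at most $e^{-2\ln(t+1)}=(t+1)^{-2}$. These probabilities sum to less than 1. ∎

**Theorem 4.** *On a stream of $p$ equations with* OPT $=k$, *Algorithm 1 uses*

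- *$O(kn^2\log^4(nk))$ subsystems with the deterministic selection rule;*
- *$O(kn\log(nk)\log p)$ subsystems in expectation with the randomized rule.*

*It needs no knowledge of $k$ or $p$, and no bound on the coefficients.*

PROOF. The elements are flats, and the range of a hyperplane consists of the flats it contains. We show that this family has VC-dimension at most $n$.

Suppose that $F_1,\dots,F_d$ are shattered. For each $j$, some hyperplane contains $F_1,\dots,F_{j-1}$ but not $F_j$. The affine hull of all $d$ flats thus has dimension at least $d-1$. It also lies in a hyperplane, so $d\le n$.

The increments do not depend on the selections. Lemmas 2 and 3 now give both bounds. ∎

Using the randomized rule when $\log p\le n$ and the deterministic rule otherwise gives the upper bound in the second row of the table.

Every flat of positive weight is an intersection of at most $n$ equations that triggered the while loop. There are thus $(nk)^{O(n)}$ such flats. The algorithm is not polynomial when $n$ is part of the input.

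### 4.3 A fixed number of submodels

When $k$ is fixed, randomization helps on streams of any length. We use the device of following a random consistent hypothesis; see Maass [15].

**Theorem 5.** *Given an upper bound $k$ on* OPT, *a randomized algorithm uses at most $k(1+kn\ln k)$ subsystems in expectation. Hence $\rho_{\rm rand}(n,k,p)=\Theta(n)$ for every fixed $k\ge2$ and all $p\ge n^3$.*

PROOF. With each word in $\{1,\dots,k\}^{kn}$, associate a procedure that keeps $k$ flats, all initially $\mathbf R^n$. If the incoming hyperplane $E$ contains one of them, the procedure assigns the equation to the first such flat. Otherwise it reads the next letter $i$, replaces $F_i$ by $F_i\cap E$, and assigns the equation to $F_i$. It fails if the intersection is empty or no letter remains.

Each successful reading lowers the sum of the dimensions by one. A word that always names an optimal submodel satisfying the current equation therefore never fails.

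Order the words at random. After each equation, follow the first word that has not failed, and start $k$ fresh subsystems whenever this word changes. By the Property of Section 2, the expected number of words followed is at most $1+kn\ln k$. The lower bound is (5). ∎

By Theorem 1, deterministic algorithms cannot match this for any fixed $k\ge8$.

## 5 Noisy data and two applications

### 5.1 Pairs of complementary inequalities

As in [2], replace each equation by the pair

$$b_t-\varepsilon\le\mathbf a^t\mathbf x\le b_t+\varepsilon, \tag{9}$$

whose two inequalities must go to the same subsystem. Assume that $\|\mathbf a^t\|_\infty\le1$ and $0<\varepsilon\le1$. Let OPT be the least number of points of $[-1,1]^n$ such that each pair is satisfied by one of them, and assume that it is finite. The algorithm's subsystems need only be feasible in $\mathbf R^n$. Put $L=\log(2n/\varepsilon)$.

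**Theorem 6.** *In this setting the following hold.*

1. *If* OPT $=k$, *a deterministic algorithm uses $O(kn^2L\log^3(nkL))$ subsystems, and a randomized one uses $O(knL\log p)$ in expectation. Each subsystem has a solution in $[-2,2]^n$ with the same tolerance $\varepsilon$.*
2. *If $n\ge5$ and $\varepsilon\le n^{-C}$, then every deterministic algorithm uses $\Omega(n^2L/\log(nL))$ subsystems on some stream with* OPT $=O(\log(nL))$.

PROOF. *Upper bounds.* Let $\delta=\varepsilon/(2n)$ and $\Gamma=\delta\mathbf Z^n\cap[-2,2]^n$, so that $\log|\Gamma|=O(nL)$.

Given $\mathbf x\in[-1,1]^n$, round its coordinates independently and without bias. For each coordinate use two grid values that are $3\delta$ apart and lie at distance between $\delta$ and $2\delta$ on either side of it. Call the result $\mathbf X\in\Gamma$. We claim that if $\mathbf x$ satisfies (9), then so does $\mathbf X$ with probability at least $1/12$.

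Write $Z=\mathbf a^t(\mathbf X-\mathbf x)=\sum_jY_j$, with one term per coordinate. Then $|Z|\le\varepsilon$. The $Y_j$ are independent and centred, and

$$Y_j^2\le4\delta^2(a_j^t)^2\le2\,\mathbb EY_j^2 .$$

With $\gamma^2=\mathbb EZ^2>0$, it follows that $\mathbb EZ^4\le3\gamma^4$. Hölder's inequality gives $\mathbb E|Z|\ge\gamma/\sqrt3$. Since

$$\tfrac12\,\mathbb E|Z|=\mathbb E\max\{Z,0\}\le\gamma\,\Pr[Z>0]^{1/2},$$

we get $\Pr[Z>0]\ge1/12$, and likewise $\Pr[Z<0]\ge1/12$. If $\mathbf a^t\mathbf x\le b_t$, the first event preserves (9). Otherwise the second does. This proves the claim.

Start with weight $1/|\Gamma|$ on each grid point. While the grid points satisfying the incoming pair have total weight below 1, double their weights. Each increment has weight at most 1, and each point is doubled at most $\log(2|\Gamma|)$ times.

Round the $k$ optimal points as above. By the claim, each doubling step affects at least $1/12$ of a rounded point in expectation. There are therefore at most $12k\log(2|\Gamma|)=O(knL)$ steps. Intersections of two halfspaces have VC-dimension $O(n)$ [7], so Lemma 3 proves the first part.

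*Lower bound.* We adapt Lemma 1 by storing $\ell$ signs in each variable. Set

$$N=\lfloor(n-1)/2\rfloor,\qquad Q=N^2\lceil L\rceil,\qquad A=2n(Q+1),\qquad \beta=20AN.$$

Let $\ell$ be the largest integer with $\beta^{\ell+1}\le1/\varepsilon$. For large $C$ we have $1\le\ell\le L$ and $\ell=\Omega(L/\log(nL))$.

First we replace the blocks (1). Given affine functions $f_1,\dots,f_r$ with $r\le n$, present

$$\Bigl|\sum_j\theta_jf_j(\mathbf x)\Bigr|\le n(Q+1)\qquad\text{for all }\theta\in\{1,\dots,Q+1\}^r. \tag{10}$$

A point at which every $|f_j|\le1$ satisfies the whole block. A point at which some $|f_j|>A$ satisfies at most a fraction $1/(Q+1)$ of it, because at most one value of $\theta_j$ works when the other entries are fixed. So if there are at most $Q$ subsystems, the one that receives the most pairs forces $|f_j|\le A$ for all $j$. It *serves* the block.

Take $|G|=N$ and $s=N\ell$ stages $(i,t)$, with $i\le N$ and $t\le\ell$, in lexicographic order. Note that $Q\ge s|G|$. Use variables $\mathbf u\in\mathbf R^G$, $\mathbf z\in\mathbf R^N$ and $\lambda$. Draw independent uniform signs $\sigma_{i,t}$ and put $\xi_{i,t}=\sum_{\tau\le t}\sigma_{i,\tau}\beta^{-\tau}$. A request $B$ in stage $(i,t)$ is presented by the block (10) of the functions

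$$\beta\Bigl(\sum_gu_g-1\Bigr),\qquad \beta u_g\quad(g\notin B),$$

$$\tfrac12\beta^{t+1}\bigl(z_i-\lambda\xi_{i,t-1}-\beta^{-t}\bigr),\qquad \tfrac12\beta^{\ell+1}\bigl(z_{i'}-\lambda\xi_{i',\ell}\bigr)\quad(i'<i).$$

After multiplication by $\varepsilon/(n(Q+1))$, the pairs have tolerance $\varepsilon$ and coefficients of absolute value at most $\varepsilon\beta^{\ell+1}\le1$. We now check the three facts on which the proof of Lemma 1 rests.

First, consider the points with $\mathbf u$ the unit vector of an element $g$, with $\lambda=\pm1$, and with $z_{i'}=\lambda\xi_{i',\ell}$ for all $i'$. They lie in $[-1,1]^n$. If $g\in B$ and $\lambda=\sigma_{i,t}$, all the functions above have absolute value at most 1. So a set of $\kappa$ elements meeting all requests gives OPT $\le2\kappa$.

Second, the sets served by one subsystem have a common element. Otherwise a solution would satisfy $|u_g|\le A/\beta$ for all $g$ and $|\sum_gu_g-1|\le A/\beta$. This is impossible, since $(N+1)A<\beta$.

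Third, service in stage $(i,t)$ forces

$$|z_i-\lambda\xi_{i,t-1}-\beta^{-t}|\le\beta^{-t}/10,$$

while service in any later stage forces $|z_i-\lambda\xi_{i,t'}|\le\beta^{-t}/10$ for some $t'\ge t$. Together these give $\lambda(\xi_{i,t'}-\xi_{i,t-1})>0$. So $\lambda$ has the sign $\sigma_{i,t}$, which replaces (4).

The sign $\sigma_{i,t}$ first appears after stage $(i,t)$. The counting argument of Lemma 1 therefore gives $\mathbb E[\text{cost}]\le4\,\mathbb E[\mathrm{ALG}]$.

Now use the adversary of Theorem 1 with $m=\lfloor N/2\rfloor$. The cost is $sm=\Omega(n^2\ell)$. There are at most $sN^2$ requests, and each contains at least half of $G$. A random choice shows that $O(\log(nL))$ elements meet them all. ∎

### 5.2 Line detection and time series

Grouping contour points $(a,b)$ on nonvertical lines $b=x_1a+x_2$ is the case $n=2$. For exact data, Theorems 3 and 4 place the best on-line ratio between $\Omega(\log k)$ and $O(\log^4k)$, where $k$ is the optimal number of lines. Unlike the NP-hardness result in [19], this lower bound holds even with unlimited computation.

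In piecewise linear autoregressive modeling, $\mathbf a^t$ holds the last $n$ samples and $b_t$ is the next one. Suppose that the samples lie in $[-1,1]$, and that $k$ submodels with coefficients in $[-1,1]$ explain the signal within $\varepsilon$. Theorem 6 then classifies the samples on-line into $O(kn^2L\log^3(nkL))$ groups, each explained within the same $\varepsilon$ by one submodel. This holds for every duration and every switching pattern, with no excitation condition. Our lower bounds use general linear systems, and we do not claim them for streams with autoregressive structure.

## 6 Concluding remarks

In the parameter ranges stated, and up to polylogarithmic factors, classifying equations irrevocably costs a factor $n^2$ in the number of submodels. Randomization lowers this to $n\min\{n,\log p\}$. For normalized noisy data with small tolerance, the deterministic factor is multiplied by the number of bits of precision. The upper bounds also apply to piecewise polynomial models, with $n$ equal to the number of coefficients.

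Two gaps remain. The logarithmic factors are not tight, even for line detection. Also, for fixed $k$, the deterministic ratio lies between $\Omega(n+n^{2-3/\lfloor k/2\rfloor})$ and $O(n^2\log^4n)$. In particular, we do not know whether a deterministic algorithm can partition every bipartitionable system on-line into a nearly linear number of feasible subsystems.
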